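\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On a short proof of Boldin's expansions for the residual empirical distribution function in autoregression with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

A stationary AR($p$) sequence with unknown mean and coefficients is observed $n$ times. Each observation is contaminated, with probability $\gamma n^{-1/2}$, by an outlier of arbitrary law. M.~V.~Boldin obtained stochastic expansions of the empirical distribution function of the residuals in this model, for a fixed innovation law and under local alternatives. They are the basis of his chi-square tests for normality.

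We give a short, self-contained proof of both expansions, for every $p$, under the original assumptions and with the original uniformity in $\gamma$. The difference between the empirical distribution functions of residuals and innovations is enclosed between members of a fixed finite family of stationary sums. One computation of a mean and one bound on a variance then finish the proof.

\medskip
\textbf{Key words:} autoregression, outliers, residual empirical distribution function, local alternatives.

\section{Statement of the problem and results}

Let $\{v_t\}$ be the stationary solution of
\begin{equation}\label{model}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\qquad t\in\mathbb Z .
\end{equation}
The innovations $\e_t$ are independent and identically distributed (i.i.d.) with distribution function (d.f.) $G$, zero mean and finite positive variance. The parameters $\nu$ and $\beta=(\beta_1,\dots,\beta_p)^T$ are unknown, and all zeros of $\lambda^p-\beta_1\lambda^{p-1}-\dots-\beta_p$ lie in the open unit disc.

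The data are $y_{1-p},\dots,y_n$, where
\begin{equation}\label{obs}
y_t=v_t+z_t\xi_t,\qquad t\in\mathbb Z .
\end{equation}
The $z_t$ are i.i.d.\ Bernoulli variables with $\Prob(z_t=1)=\gamma_n=\min(1,\gamma n^{-1/2})$, $\gamma\ge0$. The outliers $\xi_t$ are i.i.d.\ with a law $\Pi$ on which no condition is imposed. The three sequences $\{\e_t\}$, $\{z_t\}$, $\{\xi_t\}$ are independent. This is the setting of Boldin \cite{B21}, a local form of the contamination scheme of Martin and Yohai \cite{MY}.

With $\beta_0=-1$, $\delta(\beta)=1-\beta_1-\dots-\beta_p$ and $\mu=\nu/\delta(\beta)$, the centred sequence $u_t=v_t-\mu$ satisfies
\begin{equation}\label{centred}
u_t=\beta_1u_{t-1}+\dots+\beta_pu_{t-p}+\e_t .
\end{equation}
Fix $0\le\Gamma<\infty$. The only requirement on the estimators $\hat\mu_n$ and $\hat\beta_n=(\hat\beta_{1n},\dots,\hat\beta_{pn})^T$ is that, as $n\to\infty$,
\begin{equation}\label{est}
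n^{1/2}(\hat\mu_n-\mu)=O_P(1),\quad n^{1/2}(\hat\beta_n-\beta)=O_P(1)
\quad\text{uniformly in }\gamma\le\Gamma .
\end{equation}
They give the residuals
\begin{equation}\label{res}
\hat\e_t=(y_t-\hat\mu_n)-\sum_{j=1}^p\hat\beta_{jn}(y_{t-j}-\hat\mu_n),\qquad t=1,\dots,n .
\end{equation}
Writing $I(\cdot)$ for an indicator, we wish to compare
\[
\hat G_n(x)=n^{-1}\sum_{t=1}^nI(\hat\e_t\le x)
\qquad\text{and}\qquad
G_n(x)=n^{-1}\sum_{t=1}^nI(\e_t\le x).
\]
The next two theorems are the results of \cite{B21}. In the first, $G$ is the same for all $n$.

\begin{Th}\label{T1}
Let $G$ be twice differentiable with bounded second derivative, let $g=G'$, and assume \eqref{est}. Then for every $x\in\mathbb R$ and $\kappa>0$, as $n\to\infty$,
\[
\sup_{\gamma\le\Gamma}\Prob\Big(\big|n^{1/2}[\hat G_n(x)-G_n(x)]-g(x)\delta(\beta)n^{1/2}(\hat\mu_n-\mu)-\gamma\Delta(x,\Pi)\big|>\kappa\Big)\to0,
\]
where $\Delta(x,\Pi)=\sum_{j=0}^p[\E G(x+\beta_j\xi_1)-G(x)]$.
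\end{Th}

In the second, the innovations follow the local alternative
\begin{equation}\label{mix}
G=A_n=(1-n^{-1/2})G_0+n^{-1/2}H .
\end{equation}

\noindent\textbf{Condition (A).} Each of the d.f.'s $G_0$ and $H$ has zero mean, finite variance and a bounded second derivative on $\mathbb R$.

\begin{Th}\label{T2}
Assume \eqref{est}, \eqref{mix} and Condition (A), and let $g_0=G_0'$. Then for every $x\in\mathbb R$ and $\kappa>0$, as $n\to\infty$,
\[
\sup_{\gamma\le\Gamma}\Prob\Big(\big|n^{1/2}[\hat G_n(x)-G_n(x)]-g_0(x)\delta(\beta)n^{1/2}(\hat\mu_n-\mu)-\gamma\Delta_0(x,\Pi)\big|>\kappa\Big)\to0,
\]
where $\Delta_0(x,\Pi)=\sum_{j=0}^p[\E G_0(x+\beta_j\xi_1)-G_0(x)]$.
\end{Th}

\begin{Remark}
The contribution of this note is the proof. The argument in \cite{B21}, written out for $p=1$, splits $n^{1/2}(\hat G_n-G_n)$ into a martingale, its compensator and a pure outlier term. The first two require separate estimates, each uniform in the parameters. The martingale is handled on a grid that is refined as $n$ grows, and for the discretization error the reader is referred to Boldin and Petriev \cite{BP}. The limit of the outlier term is quoted from \cite{BP} and \cite{B19}.

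We make no such decomposition, and centre the whole sum at its \emph{unconditional} mean. By stationarity this mean is determined by a single summand, and computing it yields both terms of the expansion at once. The variance tends to zero because the summands are rarely nonzero and their covariances decay geometrically. No random compensator is left to linearize, and no separate limit theorem is needed for the outliers or for the lagged observations.
\end{Remark}

\begin{Remark}
The individual tools are known. Enclosing an estimated linear function between finitely many functions $\tau^Tw\pm\eta|w|$ is the usual monotonicity device for residual processes; see Koul \cite{K} and Koul and Ossiander \cite{KO}, who work with conditionally centred processes and obtain uniformity in $x$ in models without outliers. Bounding a covariance by removing the remote past is also classical, see \cite[Section 21]{Bil}. Hagemann \cite{Hag} combines a related coupling with bracketing to prove stochastic equicontinuity. The identity \eqref{id} below and the conditioning on the positions of the outliers both occur in \cite{B21}. No result of these works is used in our proof.
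\end{Remark}

\begin{Remark}
The chi-square tests of \cite{B20a,B20b} use a symmetrization that removes $\hat\mu_n$ from the expansion. Define
\begin{gather*}
\hat S_n(x)=\tfrac12[\hat G_n(x)+1-\hat G_n(-x)],\qquad S_n(x)=\tfrac12[G_n(x)+1-G_n(-x)],\\
\Delta_S(x,\Pi)=\tfrac12[\Delta_0(x,\Pi)-\Delta_0(-x,\Pi)].
\end{gather*}
The following consequence is also recorded in \cite{B21}.
\end{Remark}

\begin{Corollary}\label{C1}
Let the assumptions of Theorem \ref{T2} hold, or those of Theorem \ref{T1} with $G_0:=G$. If $G_0$ is symmetric about zero, then for every $x$ and $\kappa>0$
\[
\sup_{\gamma\le\Gamma}\Prob\Big(\big|n^{1/2}[\hat S_n(x)-S_n(x)]-\gamma\Delta_S(x,\Pi)\big|>\kappa\Big)\to0,\qquad n\to\infty .
\]
\end{Corollary}

\section{Proof of Theorem \ref{T2}}

Fix $x$ and take $n\ge\Gamma^2$, so that $\gamma_n=\gamma n^{-1/2}$. All symbols $O$, $o$, $O_P$, $o_P$ are uniform in $\gamma\le\Gamma$. Constants $C$ do not depend on $n$, $\gamma$ or time indices, and $|\cdot|$ is the Euclidean norm.

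By Taylor's formula, a twice differentiable d.f.\ $F$ satisfies $0\le F'(y)\le F(y+1)-F(y)+\frac12\sup|F''|$. Condition (A) therefore gives, on the whole line,
\begin{equation}\label{smooth}
|A_n'|+|A_n''|\le C,\qquad |A_n-G_0|+|A_n'-g_0|\le Cn^{-1/2}.
\end{equation}
The stationary solution of \eqref{centred} has the standard representation
\begin{equation}\label{ma}
u_t=\sum_{i\ge0}c_i\e_{t-i},\qquad |c_i|\le Cq^i\quad\text{for some }0<q<1,
\end{equation}
where the $c_i$ are the Taylor coefficients of $(1-\beta_1\lambda-\dots-\beta_p\lambda^p)^{-1}$. In particular, $\E u_t=0$ and $\E u_t^2\le C$.

Put $a_t=\sum_{j=0}^p\beta_jz_{t-j}\xi_{t-j}$ and introduce three vectors, with coordinates numbered $0,\dots,p$:
\begin{gather*}
U_t=(1,u_{t-1},\dots,u_{t-p})^T,\qquad Y_t=(1,y_{t-1}-\mu,\dots,y_{t-p}-\mu)^T,\\
\hat\tau=n^{1/2}\big(\delta(\hat\beta_n)(\hat\mu_n-\mu),\ \hat\beta_{1n}-\beta_1,\dots,\hat\beta_{pn}-\beta_p\big)^T .
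\end{gather*}
Substituting \eqref{obs} and \eqref{centred} in \eqref{res}, we get
\begin{equation}\label{id}
\hat\e_t=\e_t-a_t-n^{-1/2}\hat\tau^TY_t .
\end{equation}
By \eqref{est}, $\hat\tau=O_P(1)$ and $\hat\tau_0=\delta(\beta)n^{1/2}(\hat\mu_n-\mu)+o_P(1)$. So we must show that
\[
R_n:=n^{1/2}[\hat G_n(x)-G_n(x)]-g_0(x)\hat\tau_0-\gamma\Delta_0(x,\Pi)=o_P(1).
\]

For a Lipschitz function $f:\mathbb R^{p+1}\to\mathbb R$ let
\[
D_t=I\big(\e_t\le x+a_t+n^{-1/2}f(Y_t)\big)-I(\e_t\le x),\qquad L_n(f)=n^{-1/2}\sum_{t=1}^nD_t .
\]
For fixed $n$ and $f$ the sequence $\{D_t\}$ is stationary. The functional $L_n$ is nondecreasing in $f$, and by \eqref{id} its value at $w\mapsto\hat\tau^Tw$ is $n^{1/2}[\hat G_n(x)-G_n(x)]$. The theorem reduces to one assertion: \emph{for each fixed nonrandom Lipschitz $f$,}
\begin{equation}\label{key}
r_n(f):=L_n(f)-g_0(x)\E f(U_0)-\gamma\Delta_0(x,\Pi)=o_P(1).
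\end{equation}

Indeed, let $\kappa,\Theta>0$. Choose $\eta>0$ with $g_0(x)\eta(1+\E|U_0|)\le\kappa/2$ for all $n$, and choose a finite $\eta$-net $T$ of the ball $|\tau|\le\Theta$. For $\tau\in T$ put $f_\tau^\pm(w)=\tau^Tw\pm\eta|w|$, so that $\E f^\pm_\tau(U_0)=\tau_0\pm\eta\E|U_0|$. If $|\hat\tau|\le\Theta$, some $\tau\in T$ satisfies $|\hat\tau-\tau|\le\eta$. For this $\tau$ we have $f_\tau^-(w)\le\hat\tau^Tw\le f_\tau^+(w)$ for all $w$, and so by monotonicity and the choice of $\eta$
\[
r_n(f_\tau^-)-\kappa/2\le R_n\le r_n(f_\tau^+)+\kappa/2 .
\]
Hence
\[
\Prob(|R_n|>\kappa)\le\Prob(|\hat\tau|>\Theta)+\sum_{\tau\in T}\sum_{\pm}\Prob\big(|r_n(f_\tau^\pm)|>\kappa/2\big).
\]
The finitely many functions $f^\pm_\tau$ do not depend on $n$ or $\gamma$, so \eqref{key} makes the sum $o(1)$. Taking the supremum over $\gamma\le\Gamma$ and letting first $n\to\infty$ and then $\Theta\to\infty$, we obtain $R_n=o_P(1)$.

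Assertion \eqref{key} follows by Chebyshev's inequality from the next two lemmas, in which constants may depend on $f$. Note that $\E f(U_0)^2\le C$, because $f$ is Lipschitz.

\begin{Lemma}\label{L1}
$\E L_n(f)=g_0(x)\E f(U_0)+\gamma\Delta_0(x,\Pi)+o(1)$.
\end{Lemma}

\begin{proof}
Since $\e_0$ is independent of $(a_0,Y_0)$, we have $\E L_n(f)=n^{1/2}\E D_0=n^{1/2}\E B$, where
\[
B=A_n\big(x+a_0+n^{-1/2}f(Y_0)\big)-A_n(x).
\]
Split $n^{1/2}\E B$ according to the values of $z_0,z_{-1},\dots,z_{-p}$, which are independent of $U_0$ and $\{\xi_t\}$.

\emph{All are zero.} This has probability $1+O(n^{-1/2})$. Here $a_0=0$ and $Y_0=U_0$, so Taylor's formula gives
\[
|n^{1/2}B-A_n'(x)f(U_0)|\le Cn^{-1/2}f(U_0)^2 .
\]
By \eqref{smooth}, the contribution is $g_0(x)\E f(U_0)+O(n^{-1/2})$.

\emph{Only $z_{-j}$ equals one.} This has probability $\gamma n^{-1/2}(1-\gamma_n)^p$. Here $a_0=\beta_j\xi_{-j}$ and $|f(Y_0)|\le|f(U_0)|+C|\xi_{-j}|$. By \eqref{smooth} and $0\le A_n\le1$, the variable $B$ differs from $G_0(x+\beta_j\xi_{-j})-G_0(x)$ by at most
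\[
Cn^{-1/2}\big(1+|f(U_0)|\big)+\min\big(1,Cn^{-1/2}|\xi_{-j}|\big).
\]
The first term has mean $O(n^{-1/2})$. The mean of the second tends to zero by bounded convergence, whatever $\Pi$ is. The contribution is thus $\gamma[\E G_0(x+\beta_j\xi_1)-G_0(x)]+o(1)$, and summing over $j=0,\dots,p$ gives $\gamma\Delta_0(x,\Pi)+o(1)$.

\emph{At least two equal one.} This has probability $O(n^{-1})$. As $|B|\le1$, the contribution is $O(n^{-1/2})$.
\end{proof}

\begin{Lemma}\label{L2}
$\Var L_n(f)\le Cn^{-1/2}$.
\end{Lemma}

\begin{proof}
By stationarity, $\Var L_n(f)\le2\sum_{k\ge0}|\Cov(D_0,D_k)|$. It is enough to prove that
\begin{equation}\label{cov}
|\Cov(D_0,D_k)|\le Cn^{-1/2}q^k,\qquad k\ge0 .
\end{equation}
If a pair $(V,V')$ is independent of $\e_t$, conditioning on it shows that
\begin{equation}\label{ind}
\E|I(\e_t\le V)-I(\e_t\le V')|=\E|A_n(V)-A_n(V')| .
\end{equation}
Since $D_0\in\{-1,0,1\}$, this gives $\E D_0^2=\E|B|$. Separating the event that $z_0,\dots,z_{-p}$ all vanish from its complement, we find
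\[
|\Cov(D_0,D_k)|\le\E D_0^2\le Cn^{-1/2}\E|f(U_0)|+(p+1)\gamma_n\le Cn^{-1/2}.
\]
This proves \eqref{cov} for $k\le p$.

For $k>p$, form $Y_k'$ and $D_k'$ from $Y_k$ and $D_k$ by deleting the terms containing $\e_0,\e_{-1},\dots$ from the series \eqref{ma} for $u_{k-1},\dots,u_{k-p}$. The outliers cancel in $Y_k-Y_k'$, so
\[
\E|Y_k-Y_k'|\le\sum_{j=1}^p\sum_{i\ge k-j}|c_i|\,\E|\e_0|\le Cq^k .
\]
The variable $D_k'$ is a function of the triples $(\e_s,z_s,\xi_s)$ with $s\ge1$, and $D_0$ is a function of those with $s\le0$. They are therefore independent. Also, $\e_k$ is independent of $(a_k,Y_k,Y_k')$. Using $|D_0|\le1$, then \eqref{ind} and the Lipschitz property of $A_n$ and $f$, we get
\begin{align*}
|\Cov(D_0,D_k)|&=|\Cov(D_0,D_k-D_k')|\le2\E|D_k-D_k'|\\
&\le Cn^{-1/2}\E|Y_k-Y_k'|\le Cn^{-1/2}q^k .\qedhere
\end{align*}
\end{proof}

This establishes \eqref{key}, and with it Theorem \ref{T2}.

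\section{Proof of Theorem \ref{T1} and Corollary \ref{C1}}

Under the assumptions of Theorem \ref{T1}, the pair $G_0=H=G$ satisfies Condition (A), and $A_n=G$, $g_0=g$, $\Delta_0=\Delta$. Thus Theorem \ref{T1} is a special case of Theorem \ref{T2}, as noted in \cite{B21}.

For the corollary, write
\[
\hat S_n(x)-S_n(x)=\tfrac12[\hat G_n(x)-G_n(x)]-\tfrac12[\hat G_n(-x)-G_n(-x)]
\]
and apply Theorem \ref{T2} at $x$ and at $-x$. Symmetry gives $g_0(x)=g_0(-x)$, so the terms containing $\hat\mu_n$ cancel. This leaves $n^{1/2}[\hat S_n(x)-S_n(x)]=\gamma\Delta_S(x,\Pi)+o_P(1)$, uniformly in $\gamma\le\Gamma$. \qed

\end{document}
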